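# A Whitened Self-Penalizing Score for Sample-Optimal Interaction Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric selection of variables that affect a binary response only through interactions of order $s$ or higher. Liu and Ruan showed that a pairwise objective finds a single pure order-$s$ interaction of strength $\rho$ among $p$ variables from $n\sim p^{2(s-1)}\rho^{-4}\log p$ observations, at a cost linear in $p$ for given $n$. We whiten the gradient of their objective with a held-out sample. The cost stays linear in $p$, and the resulting score has three properties, under arbitrary dependence among the signal variables and among the noise variables.

- It excludes all noise variables with high probability, whatever the form of the signal.
- It recovers pure interactions from the *cube root* of the previous sample size, $n\sim(p^{2(s-1)}\rho^{-4}\log p)^{1/3}$, whenever $\rho\ge p^{-\gamma}$ with $\gamma<(s-1)/4$. The number of signal variables is unrestricted, and the effect of a variable may be spread over many interactions.
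- For this class of signals, no procedure of any computational cost improves on that sample size by more than a constant factor.

## 1 Introduction

A genetic variant can change the risk of a disease and yet show no marginal association with it, because the direction of its effect depends on the rest of the genome. Geneticists look for such variants with tests of marginal epistasis, which score a variant without naming its partners [2]. Two features of the data make it hard to say how many observations this search needs.

1. *Dependence.* The variables are strongly correlated, and their joint law is unknown.
2. *Diffuse effects.* A variable may take part in many interactions, each too weak to detect alone.

Liu and Ruan [13] gave a nonparametric method that allows for the first feature. Suppose that $s$ variables are jointly dependent with the response, that no proper subset of them is, and that the other variables are noise. Their recovery theorem [13, Section 5.3] identifies the $s$ variables once

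$$
n\ \gtrsim\ \frac{p^{2(s-1)}\log p}{\rho^4}, \tag{1}
$$

where $\rho$ is the strength of the interaction on the scale of a correlation. We show that the cube root of (1) suffices, even for diffuse effects, and that in this generality it is optimal.

### 1.1 The Whitened Score

Let $X\in[-1,1]^p$, let $Y\in\{\pm1\}$ have mean zero, and let $(X',Y')$ be an independent copy. The metric learning objective of [13] can be written as

$$
F(\beta)=-2\,\mathbb E\Big[YY'f\Big(\sum_{j}\beta_j|X_j-X_j'|\Big)\Big].
$$

Take $f(x)=-(1-x/s)^s$, a rescaling of an example in [13, Section 2.1], and set

$$
K(x,x')=\Big(1-\frac{\|x-x'\|_1}{sp}\Big)^{s-1}.
$$

At the uniform weights the gradient is

$$
\tfrac12\,\partial_jF(\mathbf 1/p)=\mathbb E\big[YY'(1-|X_j-X_j'|)K(X,X')\big]-\mathbb E\big[YY'K(X,X')\big]. \tag{2}
$$

The first term measures interactions that involve $X_j$. The second is the same for all $j$ and acts as a penalty supplied by the signal.

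Given held-out feature vectors $Z_1,\dots,Z_k$, we replace $K$ by the *whitened kernel*

$$
K_k(x,x')=K(x,x')-v_k(x)^\top(I+G_k)^{-1}v_k(x'), \tag{3}
$$

where $v_k(x)=(K(x,Z_i))_{i\le k}$ and $G_k=(K(Z_i,Z_{i'}))_{i,i'\le k}$. A signal variable contributes about $\rho^2p^{-(s-1)}$ to (2), both before and after whitening. The sample size is therefore set by the sampling error. Ignoring logarithms and $\rho$, the comparison is as follows.

| Estimate of the gradient | Sampling error | Sample size |
|---|---|---|
| As analyzed in [13] | $n^{-1/2}$ | $p^{2(s-1)}$ |
| Degenerate U-statistic with kernel $K$ | $n^{-1}$ | $p^{s-1}$ |
| U-statistic with kernel $K_n$ | $n^{-3/2}$ | $p^{2(s-1)/3}$ |

Whitening mixes signal and noise coordinates, so the argument of [13] that noise variables have nonpositive gradient no longer applies. We show that the penalty still controls them once it is multiplied by a constant and whitened with fewer points.

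### 1.2 Relation to Prior Work

The sequels to [13] treat main effects, hierarchical interactions and population landscapes [10, 14, 15]. To our knowledge, the best previous exponent for gradient methods on pure interactions is $s-1$, and it was obtained for independent features. Kou et al. [12] reach it for parities with sign gradient descent. Zhu et al. [18] come arbitrarily close to it with reweighted kernel machines. The query results of [11, 16] call for accuracy about $p^{-(s-1)/2}$ when $p$ averages are computed, which corresponds to the same exponent.

Several of our ingredients are known.

- Multiplying a one-variable kernel by a kernel on all variables is the idea behind the marginal epistasis test [2].
- Whitening a kernel statistic by a regularized covariance goes back to Harchaoui, Bach and Moulines [7]. Hagrass, Sriperumbudur and Li [6] use the sample-split form for two-sample testing over smoothness classes.
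- The exponent $2/3$ is familiar from testing equality of two discrete distributions [1], where the factor $\log^{1/3}$ also appears [3]. For an indicator kernel, (3) is essentially the flattening step of Diakonikolas and Kane [4]. Our lower bound adapts the mixture of heavy and light cells, and the information calculation, of [3, 4].

Our contribution is the sharp rate for nonparametric interaction selection, together with false positive control for every distribution. With a known independent design, dense alternatives in dimension $D$ can be detected from about $\sqrt D$ observations [9], which would suggest the exponent $(s-1)/2$ here. Theorem 3 shows that unknown dependence rules this out.

### 1.3 Problem Setup

As in [13], the set $S$ of *signal variables* is the smallest set with $X_{S^c}\perp(X_S,Y)$. It exists because sets with this property are closed under intersection. The variables in $S^c$ are *noise*. Throughout, $2\le s\le p$. Our recovery results use one assumption.

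**(A1)** *No signal below order $s$:* $\mathbb E[Y\mid X_A]=0$ whenever $|A|<s$.

Equivalently, the classes are balanced and $X_A\perp Y$ for $|A|<s$. No bound on $|S|$ is imposed.

Let $\psi_t(v)=1$ if $v>t$ and $\psi_t(v)=-1$ otherwise. We write $\mathbb E_t$ and $\mathbb E_\tau$ for averages over independent thresholds uniform on $[-1,1]$. Thus

$$
\mathbb E_t[\psi_t(v)\psi_t(v')]=1-|v-v'|. \tag{4}
$$

**Definition 1 (Interaction strength).** For a variable $j$, consider the functions

$$
g_t(x)=\sum_{A\subseteq[p]\setminus\{j\},\ |A|=s-1}\mathbb E_\tau\Big[a_A(t,\tau)\prod_{l\in A}\psi_{\tau_l}(x_l)\Big],
$$

where $\tau=(\tau_l)_{l\in A}$. Call $g$ *admissible* if $\sum_A\mathbb E_{t,\tau}[a_A^2]\le1$ and $\mathbb E_t\mathbb E[g_t(X)^2]\le1$. Define

$$
\rho_j=\sup_{g\text{ admissible}}\mathbb E_t\,\mathbb E[Y\psi_t(X_j)g_t(X)],\qquad S(\rho)=\{j:\rho_j\ge\rho\}.
$$

For features in $\{\pm1\}$, $\rho_j$ is the largest value of $\mathbb E[YX_jg(X)]$ over polynomials $g=\sum_Aa_A\prod_{l\in A}x_l$ with $\sum_A a_A^2\le1$ and $\mathbb Eg^2\le1$. Our goal is a set $\hat S$ with $S(\rho)\subseteq\hat S\subseteq S$. Two questions about this goal deserve an answer.

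- *What does it add to the case $|S|=s$?* Let $p$ be even, let the features be independent uniform signs, and let $Y=X_1\operatorname{sign}(X_2+\dots+X_p)$. Then (A1) holds with $s=2$, and $\rho_1\to\sqrt{2/\pi}$. Yet each product $X_1X_l$ has correlation only $O(p^{-1/2})$ with $Y$.
- *Is the rate also optimal when $|S|=s$?* No. In that case, enumerating all $s$-subsets needs only about $\log p$ observations, and for parities the enumeration can be accelerated [17]. There we improve the guarantee of [13] at a cost linear in $p$ for given $n$. Our optimality claim concerns the whole class (A1).

### 1.4 Outline of Paper

- Section 2 gives the two facts about whitening on which the analysis rests.
- Section 3 states the algorithm.
- Section 4 shows that it excludes noise variables.
- Section 5 gives the recovery theorem and the matching lower bound.

All proofs are in the Appendix.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $r=s-1$. For operators, $\|\cdot\|$ is the operator norm, $\preceq$ is the positive semidefinite order, and $v\otimes v$ is the map $w\mapsto\langle v,w\rangle v$.

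## 2 Designing the Population Score

Let $\Omega=\{*\}\cup([p]\times[-1,1])$. Let $\nu$ put mass $1-1/s$ on $*$ and spread mass $1/s$ uniformly over the rest. Set $\phi_*(x)=1$ and $\phi_{(l,t)}(x)=\psi_t(x_l)$. In $\mathcal H=L^2(\Omega^r,\nu^r)$, define

$$
\Phi(x)(\omega)=\prod_{a=1}^r\phi_{\omega_a}(x).
$$

By (4), $\langle\Phi(x),\Phi(x')\rangle=K(x,x')$ and $\|\Phi(x)\|=1$. For independent copies $Z_1,Z_2,\dots$ of $X$, put

$$
\Sigma=\mathbb E[\Phi(X)\otimes\Phi(X)],\qquad W_k=\Big(I+\sum_{i\le k}\Phi(Z_i)\otimes\Phi(Z_i)\Big)^{-1},\qquad \Sigma_k=\Sigma^{1/2}W_k\Sigma^{1/2}.
$$

The Woodbury identity gives $K_k(x,x')=\langle\Phi(x),W_k\Phi(x')\rangle$. Given the $Z_i$, the mean of $K_k(X,X')^2$ is $\operatorname{tr}\Sigma_k^2$.

### 2.1 The Spectrum After Whitening

**Lemma 1.** *For every law of $X$ and all integers $1\le\ell\le k$,*

$$
\mathbb E\operatorname{tr}\Sigma_k^{\ell+1}\le\big(2/\lfloor k/\ell\rfloor\big)^{\ell}.
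$$

With $\ell=1$, the whitened kernel has mean square at most $2/k$, however dependent the features are. This is the source of the extra factor $n^{-1/2}$ in the sampling error. Taking $\ell\approx\log k$ controls $\|\Sigma_k\|$.

### 2.2 Self-Penalization After Whitening

Define $\mu_0=\mathbb E[Y\Phi(X)]$ and $\mu_{j,t}=\mathbb E[Y\psi_t(X_j)\Phi(X)]$. The two terms of (2) are $\mathbb E_t\|\mu_{j,t}\|^2$ and $\|\mu_0\|^2$. For a noise variable, the second controls the first at every level of population whitening.

**Proposition 1.** *For every law of $(X,Y)$, every $j\notin S$, every $t$ and every $m\ge0$,*

$$
\langle\mu_{j,t},(I+m\Sigma)^{-1}\mu_{j,t}\rangle\le e\,\langle\mu_0,(I+m\Sigma)^{-1}\mu_0\rangle .
$$

## 3 The Finite Sample Screening Algorithm

> **Algorithm 1 (Whitened Screening).**
> *Input:* $2n$ independent observations, the order $s$, and parameters $\kappa,\lambda>0$.
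>
> 1. Call the first half $(X_i,Y_i)_{i\le n}$. Let $Z_1,\dots,Z_n$ be the feature vectors of the second half, and set $m=\lfloor n/\log n\rfloor$.
> 2. Compute
> $$T_j=\frac1{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}\big(1-|X_{ij}-X_{i'j}|\big)K_n(X_i,X_{i'}),\qquad j\in[p],$$
> $$T_0=\frac1{n(n-1)}\sum_{i\ne i'}Y_iY_{i'}K_m(X_i,X_{i'}).$$
> 3. Return $\hat S=\{j:T_j-\kappa T_0>\lambda\}$.

The penalty $T_0$ uses only $m$ held-out points. The reason is that whitening with $n$ points is guaranteed to be as strong, up to a constant, as population whitening at level $n/\log n$. The smaller sample makes $T_0$ noisier by a factor $\sqrt{\log n}$. This does not affect the rate, because $T_0$ needs no union bound over variables.

### 3.1 Practical Considerations

**Remark 1 (Cost).** The kernel matrices and all the scores take $O(n^2p)$ operations, as does one gradient evaluation in [13]. Whitening adds $O(n^3)$. No iteration is needed.

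**Remark 2 (Class balance and scale).** If both classes have probability at least $\varrho$, repeatedly toss a fair coin and take the next unused observation of the indicated class. This gives independent draws from the balanced law. Obtaining $2n$ of them takes at most $\lceil4n/\varrho\rceil$ raw observations, except with probability $2e^{-n/2}$. Unbounded features can be mapped into $[-1,1]$ by a fixed strictly increasing function. Neither step changes $S$ or the relations $X_A\perp Y$. Strength is measured after these steps.

## 4 Controlling False Positives

The next theorem does not assume (A1).

**Theorem 1.** *Fix $\delta\in(0,1)$. There are constants $\kappa$ and $C$, depending only on $\delta$, with the following property. If*

$$
n\ge\max\{3,\log^3p\}\qquad\text{and}\qquad\lambda\ge C\sqrt{\frac{\log(np)}{n^3}},
$$

*then for every law of $(X,Y)$, Algorithm 1 returns $\hat S\subseteq S$ with probability at least $1-\delta$.*

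The proof is in Appendix B. The corresponding threshold in [13, Section 4.2] has order $\sqrt{\log p/n}$.

**Remark 3 (Unknown order).** Theorem 1 holds even when $s$ is misspecified. One may therefore run the algorithm for $s=2,\dots,s_{\max}$ with $\delta/s_{\max}$ in place of $\delta$, and take the union of the outputs.

## 5 Recovering Signals

Write

$$
n_*(\rho)=\Big(\frac{p^{2(s-1)}\log p}{\rho^4}\Big)^{1/3}.
$$

### 5.1 Recovery of Pure Interactions

**Theorem 2.** *Assume (A1), and take $\delta,\kappa,n,\lambda$ as in Theorem 1.*

*(a) For each $\varepsilon>0$ there is $C'=C'(s,\delta,\varepsilon)$ such that, with probability at least $1-\delta$,*

$$
\big\{j:\rho_j^2\ge C'\lambda\,(p^{s-1}+p^\varepsilon n)\big\}\subseteq\hat S\subseteq S .
$$

*(b) Fix $0<\gamma<(s-1)/4$ and take $\lambda=C\sqrt{\log(np)/n^3}$. There is $C''=C''(s,\delta,\gamma)$ such that, if $p^{-\gamma}\le\rho\le1$ and $n\ge C''n_*(\rho)$, then $S(\rho)\subseteq\hat S\subseteq S$ with probability at least $1-\delta$.*

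The proof is in Appendix B.

**Remark 4 (Confidence).** Run the algorithm with $\delta=1/4$ on $k$ disjoint samples, and keep the variables chosen by a majority of the runs. By Hoeffding's inequality, the failure probability falls to $e^{-k/8}$.

### 5.2 Recovery of a Single Interaction

We now specialize to the setting of [13, Section 5.3].

**Corollary 1.** *Suppose that the classes are balanced, $|S|=s$, and $X_A\perp Y$ for all $A\subsetneq S$. Put*

$$
c(\tau)=\mathbb E\Big[Y\prod_{l\in S}\psi_{\tau_l}(X_l)\Big],\qquad \rho_S^2=\mathbb E_\tau[c(\tau)^2].
$$

*With the parameters of Theorem 2(b), if $\rho_S\ge p^{-\gamma}$ and $n\ge C''n_*(\rho_S)$, then $\hat S=S$ with probability at least $1-\delta$.*

*Moreover, for every $b>0$ and every $f$ that is smooth on $[0,\infty)$ with $f'$ completely monotone,*

$$
F(b\mathbf 1_S)\le2b^s|f^{(s)}(0)|\,\rho_S^2. \tag{5}
$$

The proof is in Appendix C. The theorem of Liu and Ruan requires $p^{-(s-1)}F(b\mathbf 1_S)\gtrsim\sqrt{\log p/n}$. By (5), this forces $n\gtrsim n_*(\rho_S)^3$ for any fixed $f$ and $b$ that they allow. For a fixed two-way interaction, the requirement thus drops from $p^2\log p$ to $p^{2/3}\log^{1/3}p$.

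### 5.3 Optimality of the Sample Size

**Theorem 3.** *Fix $s\ge2$ and $0<\gamma<(s-1)/4$. There are $c>0$ and $p_0$, depending only on $s$ and $\gamma$, such that the following holds whenever $p\ge p_0$, $p^{-\gamma}\le\rho\le1/3$ and $n\le c\,n_*(\rho)$. For every procedure $\hat S$ based on $n$ observations, some law satisfying (A1), with features in $\{\pm1\}$, has*

$$
\mathbb P\big(S(\rho)\subseteq\hat S\subseteq S\big)\le\tfrac12 .
$$

The proof is in Appendix D. Theorems 2 and 3 match up to constants, including the logarithmic factor and the dependence on $\rho$.

### 5.4 The Importance of Whitening

The kernel $K_n$ depends on the data. No kernel chosen in advance has a comparable signal-to-noise ratio over the whole class.

**Proposition 2.** *Let $p\ge8(s-1)$, $0<\rho\le1/3$, $j\in[p]$ and $n\ge2$. Let $T$ be the average, over pairs of distinct observations, of any fixed symmetric function. Then there are laws $\mathbb P_0$ and $\mathbb P_1$ satisfying (A1), with the same law of $X$, such that $Y\perp X$ under $\mathbb P_0$, $\rho_j\ge\rho$ under $\mathbb P_1$, and*

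$$
\mathbb E_1T-\mathbb E_0T\le C_s\,\frac{n\rho^2}{p^{s-1}}\sqrt{\operatorname{Var}_0T}.
$$

*Here $C_s$ depends only on $s$.*

The proof is in Appendix D. The proposition covers the unbiased estimate of $\partial_jF(\beta)$ for any fixed $f$ and $\beta$. In the worst case, such a score needs $n\gtrsim p^{s-1}/\rho^2$ before a signal raises its mean by one null standard deviation.

## 6 Conclusions

When the law of the features is unknown and effects may be diffuse, selecting the variables in pure order-$s$ interactions takes on the order of $(p^{2(s-1)}\rho^{-4}\log p)^{1/3}$ observations. One whitened evaluation of the metric learning gradient attains this rate. We have not determined the optimal rate for $\rho\le p^{-(s-1)/4}$. Nor have we determined it in the presence of lower-order effects, where false positives remain controlled but the penalty can mask an interaction.

## Appendix A: Proofs for Section 2

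**Proof of Lemma 1.** We first note a trace inequality. Let $0\preceq B\preceq A$ be trace class, and let $v$ be a unit eigenvector of $B$ with eigenvalue $\beta$. For an integer $l\ge1$, Jensen's inequality gives $\langle v,A^{l-1}v\rangle\ge\langle v,Av\rangle^{l-1}\ge\beta^{l-1}$. Hence $\operatorname{tr}B^l\le\operatorname{tr}(BA^{l-1})$, and so

$$
\operatorname{tr}A^l-\operatorname{tr}B^l\ge\operatorname{tr}\big((A-B)A^{l-1}\big)\ge0. \tag{6}
$$

Write $\Phi=\Phi(Z_{i+1})$. The Sherman–Morrison formula gives

$$
\Sigma_i-\Sigma_{i+1}=\frac{(\Sigma^{1/2}W_i\Phi)\otimes(\Sigma^{1/2}W_i\Phi)}{1+\langle\Phi,W_i\Phi\rangle}.
$$

The denominator is at most $2$, so $\mathbb E[\Sigma_i-\Sigma_{i+1}\mid Z_1,\dots,Z_i]\succeq\frac12\Sigma_i^2$. By (6), $\operatorname{tr}\Sigma_i^l$ is nonincreasing in $i$, and

$$
\mathbb E\operatorname{tr}\Sigma_i^l-\mathbb E\operatorname{tr}\Sigma_{i+1}^l\ge\tfrac12\,\mathbb E\operatorname{tr}\Sigma_i^{l+1}.
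$$

Summing over $d$ consecutive steps gives $\mathbb E\operatorname{tr}\Sigma_{i+d}^{l+1}\le(2/d)\,\mathbb E\operatorname{tr}\Sigma_i^l$. Apply this with $d=\lfloor k/\ell\rfloor$ for $l=1,\dots,\ell$ in turn, starting from $\operatorname{tr}\Sigma_0=1$. Since $\ell d\le k$, monotonicity finishes the proof. ∎

**Proof of Proposition 1.** Call $(l,\tau)\in\Omega$ a noise entry if $l\notin S$. For $\omega\in\Omega^r$, let $\bar\omega$ be obtained by replacing every noise entry with $*$.

In one coordinate, this replacement raises the mass of $*$ from $1-1/s$ to at most $1$ and raises no other mass. The image of $\nu^r$ under $\omega\mapsto\bar\omega$ is therefore at most $(1+1/r)^r\nu^r\le e\,\nu^r$. Define an operator $L$ on $\mathcal H$ by

$$
(Lv)(\omega)=v(\bar\omega)\;\mathbb E\Big[\psi_t(X_j)\prod_{a:\ \omega_a\text{ noise}}\phi_{\omega_a}(X)\Big].
$$

The expectation lies in $[-1,1]$, so $\|L\|^2\le e$.

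Because $j\notin S$ and $X_{S^c}\perp(X_S,Y)$,

$$
\mathbb E[\psi_t(X_j)\Phi(X)\mid X_S,Y]=L\Phi(X).
$$

Multiplying by $Y$ and taking expectations gives $\mu_{j,t}=L\mu_0$. The conditional Jensen inequality and $\psi_t^2=1$ give $L\Sigma L^*\preceq\Sigma$.

With $M=I+m\Sigma$, it follows that $LML^*\preceq eM$. Equivalently, $\|M^{-1/2}LM^{1/2}\|^2\le e$. Hence $\|M^{-1/2}L\mu_0\|^2\le e\|M^{-1/2}\mu_0\|^2$. ∎

## Appendix B: Proofs of Theorems 1 and 2

### B.1 A Deviation Bound

We use the following inequality of Giné, Latała and Zinn [5]; see also [8, Theorem 3.4]. Let $O_1,\dots,O_n$ be i.i.d., and let $h$ be bounded and symmetric with $\mathbb Eh(o,O_1)=0$ for all $o$. There is a universal constant $C_0$ such that, for $u\ge1$, with probability at least $1-C_0e^{-u}$,

$$
\Big|\sum_{i\ne i'}h(O_i,O_{i'})\Big|\le C_0\Big(n\|h\|_{2}\sqrt u+n\|h\|_{\rm op}\,u+\sqrt n\,\sup_o\|h(o,\cdot)\|_2\,u^{3/2}+\|h\|_\infty u^2\Big). \tag{7}
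$$

Here $\|h\|_{\rm op}$ is the norm of the integral operator with kernel $h$ on $L^2$.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$, with $n\ge2$, be i.i.d. in the unit ball of a separable Hilbert space. Put $\theta=\|\mathbb E\xi_1\|^2$ and $\Gamma=\mathbb E[\xi_1\otimes\xi_1]$. Let $T$ be the average of $\langle\xi_i,\xi_{i'}\rangle$ over $i\ne i'$. There is a universal $C_1$ such that, for $u\ge1$, with probability at least $1-C_1e^{-u}$,*

$$
|T-\theta|\le\frac\theta2+C_1\Big(\frac{\sqrt{u\operatorname{tr}\Gamma^2}}n+\frac{u\|\Gamma\|}n+\frac{u^2}{n^2}\Big).
$$

*Proof.* With $\mu=\mathbb E\xi_1$ and $h(\xi,\xi')=\langle\xi-\mu,\xi'-\mu\rangle$,

$$
T-\theta=\frac2n\sum_i\langle\xi_i-\mu,\mu\rangle+\frac1{n(n-1)}\sum_{i\ne i'}h(\xi_i,\xi_{i'}).
$$

The summands in the first term are bounded by $2\sqrt\theta$ and have variance at most $\theta\|\Gamma\|$. By Bernstein's inequality, with probability at least $1-2e^{-u}$ that term is at most a constant times $\sqrt\theta\,(\sqrt{u\|\Gamma\|/n}+u/n)$ in absolute value. This is at most $\theta/2$ plus a constant times $u\|\Gamma\|/n+u^2/n^2$.

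The operator with kernel $h$ has the same nonzero eigenvalues as $\Gamma-\mu\otimes\mu$, which lies between $0$ and $\Gamma$. So $\|h\|_2^2\le\operatorname{tr}\Gamma^2$ and $\|h\|_{\rm op}\le\|\Gamma\|$. Also $\|h(\xi,\cdot)\|_2^2\le4\|\Gamma\|$ and $\|h\|_\infty\le4$. Apply (7), and use $2\sqrt{n\|\Gamma\|}\,u^{3/2}\le n\|\Gamma\|u+u^2$. ∎

### B.2 Proof of Theorem 1

Put $\eta=\delta/7$. Given the $Z_i$, the means of $T_j$ and $T_0$ are

$$
\theta_j=\mathbb E_t\langle\mu_{j,t},W_n\mu_{j,t}\rangle,\qquad\theta_0=\langle\mu_0,W_m\mu_0\rangle .
$$

Since $n\ge3$, we have $n/(2\log n)\le m\le n/\log n$.

*Step 1: the held-out sample.* Each of the bounds

$$
\operatorname{tr}\Sigma_n^2\le\frac2{\eta n},\qquad\operatorname{tr}\Sigma_m^2\le\frac2{\eta m},\qquad\|\Sigma_n\|\le\frac{22}{\eta m} \tag{8}
$$

fails with probability at most $\eta$. The first two follow from Lemma 1 with $\ell=1$ and Markov's inequality.

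For the third, take $\ell=\lceil\log n\rceil$. Lemma 1 gives $\mathbb E\|\Sigma_n\|^{\ell+1}\le(4\ell/n)^\ell$, so

$$
\mathbb P\Big(\|\Sigma_n\|>\frac{4e\ell}{\eta n}\Big)\le\frac n{4\ell}\Big(\frac\eta e\Big)^{\ell+1}\le\eta .
$$

Finally, $4e\ell/n\le8e\log n/n\le22/m$.

*Step 2: sampling error.* Condition on $Z_1,\dots,Z_n$ satisfying (8). By (4), $T_j$ has the form treated in Lemma 2, where $\xi$ is the $\mathcal H$-valued function $t\mapsto Y\psi_t(X_j)W_n^{1/2}\Phi(X)$.

For any $(w_t)$ with $\mathbb E_t\|w_t\|^2=1$, Jensen's inequality gives

$$
\mathbb E\langle w,\xi\rangle^2\le\mathbb E_t\langle w_t,W_n^{1/2}\Sigma W_n^{1/2}w_t\rangle\le\|\Sigma_n\|.
$$

Thus $\|\Gamma\|\le\|\Sigma_n\|$. Since $1-|X_j-X_j'|\in[-1,1]$, we also have

$$
\operatorname{tr}\Gamma^2=\mathbb E\langle\xi,\xi'\rangle^2\le\mathbb EK_n(X,X')^2=\operatorname{tr}\Sigma_n^2 .
$$

Apply Lemma 2 to every $j\in[p]$ with $u=\log(C_1p/\eta)$. Up to a factor depending on $\delta$, the remainder is at most

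$$
\sqrt{\frac{\log p}{n^3}}+\frac{\log p\,(\log n+\log p)}{n^2}.
$$

Since $n\ge\log^3p$, the second term is at most a constant times the first.

For $T_0$, take $\xi=YW_m^{1/2}\Phi(X)$ and $u=\log(C_1/\eta)$. Here $\|\Gamma\|^2\le\operatorname{tr}\Gamma^2=\operatorname{tr}\Sigma_m^2$. The remainder is therefore at most a constant, depending on $\delta$, times $1/(n\sqrt m)\le\sqrt{2\log n/n^3}$.

Hence there is $C_2=C_2(\delta)$ such that, outside a further event of probability $2\eta$,

$$
|T_j-\theta_j|\le\frac{\theta_j}2+\Delta\quad(0\le j\le p),\qquad\text{where }\Delta=C_2\sqrt{\frac{\log(np)}{n^3}}. \tag{9}
$$

*Step 3: the penalty dominates.* Let $M=I+m\Sigma$, $w=M^{-1}\mu_0$ and $Q=\langle\mu_0,w\rangle$. By Cauchy–Schwarz, $Q^2\le\theta_0\langle w,W_m^{-1}w\rangle$. The last factor has mean $\langle w,Mw\rangle=Q$. By Markov's inequality, $Q\le\theta_0/\eta$ except with probability $\eta$.

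Next, $\Sigma\preceq\|\Sigma_n\|W_n^{-1}$ and $I\preceq W_n^{-1}$. By (8), $M\preceq(23/\eta)W_n^{-1}$, that is, $W_n\preceq(23/\eta)M^{-1}$. Proposition 1 now gives, for all $j\notin S$ at once,

$$
\theta_j\le\frac{23e}\eta\,Q\le\frac{63}{\eta^2}\,\theta_0 .
$$

Set $\kappa=189/\eta^2$ and $C=(1+\kappa)C_2$. For $j\notin S$, (9) yields

$$
T_j-\kappa T_0\le\tfrac32\theta_j-\tfrac\kappa2\theta_0+(1+\kappa)\Delta\le\lambda .
$$

The total failure probability is at most $6\eta$. ∎

### B.3 Proof of Theorem 2

*(a)* Each $\Phi(X)(\omega)$ depends on fewer than $s$ coordinates, so (A1) gives $\mu_0=0$ and $\theta_0=0$. On the event of Section B.2 we have $\hat S\subseteq S$, and (9) gives $T_j-\kappa T_0\ge\theta_j/2-\lambda$. So $j$ is selected whenever $\theta_j>4\lambda$. It remains to bound $\theta_j$ from below.

Fix $j$ and an admissible $g$ that attains at least $\rho_j/2$. Put $D_*=(sp)^r/r!$. For a given $A$, the points $\omega$ whose entries list the coordinates of $A$ in some order have total mass $1/D_*$. On these points set $w_t(\omega)=D_*a_A(t,\tau)$, where $\tau$ collects the thresholds in $\omega$. Set $w_t=0$ elsewhere. Then

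$$
g_t(x)=\langle w_t,\Phi(x)\rangle,\qquad\mathbb E_t\|w_t\|^2\le D_* .
$$

Let $\zeta_i=\mathbb E_t[g_t(Z_i)^2]$. By Cauchy–Schwarz,

$$
\frac{\rho_j^2}4\le\big(\mathbb E_t\langle w_t,\mu_{j,t}\rangle\big)^2\le\theta_j\,\mathbb E_t\langle w_t,W_n^{-1}w_t\rangle\le\theta_j\Big(D_*+\sum_{i\le n}\zeta_i\Big). \tag{10}
$$

The $\zeta_i$ are independent, lie in $[0,D_*]$, and have mean at most $1$. By convexity, $\mathbb Ee^{\vartheta\zeta_i/D_*}\le\exp(e^\vartheta/D_*)$ for $\vartheta>0$. Therefore

$$
\mathbb P\Big(\sum_i\zeta_i>\frac{ne^\vartheta+D_*u}{\vartheta}\Big)\le e^{-u}.
$$

Take $\vartheta=\varepsilon\log p$ and $u=\log(p/\eta)$, and apply a union bound over $j$. Except with probability $\eta$, (10) gives $\rho_j^2\le C_3\,\theta_j\,(p^{s-1}+p^\varepsilon n)$ for all $j$, where $C_3=C_3(s,\delta,\varepsilon)$. Part (a) follows with $C'=5C_3$. The total failure probability is at most $7\eta=\delta$.

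*(b)* Take $\varepsilon=(s-1-4\gamma)/6$ and write $n_*=n_*(\rho)$. Since $\rho\ge p^{-\gamma}$,

$$
p^\varepsilon n_*\le p^{s-1-\varepsilon}\log^{1/3}p\le C_4\,p^{s-1},\qquad C_4=C_4(s,\gamma).
$$

Write $n=xn_*$ with $x\ge1$. Then

$$
\lambda\,(p^{s-1}+p^\varepsilon n)\le C\rho^2\sqrt{\frac{\log(xn_*p)}{\log p}}\,\big(x^{-3/2}+C_4x^{-1/2}\big).
$$

Because $\log n_*=O(\log p)$, the right side is at most $\rho^2/C'$ once $x$ exceeds a constant $C''(s,\delta,\gamma)$. Now apply (a). ∎

## Appendix C: Proof of Corollary 1

If $|A|<s$, then $A\cap S\subsetneq S$, and $\mathbb E[Y\mid X_A]=\mathbb E[Y\mid X_{A\cap S}]=0$. So (A1) holds.

For $j\in S$, take $a_{S\setminus\{j\}}=c/\rho_S$, with $t$ as the threshold of coordinate $j$, and let all other $a_A$ vanish. Since $g_t(x)^2\le\mathbb E_\tau[a_{S\setminus\{j\}}(t,\tau)^2]$, this choice is admissible. It shows that $\rho_j\ge\rho_S$. Theorem 2(b) now gives $\hat S=S$.

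To prove (5), note that (A1) removes every term involving fewer than $s$ variables. Hence $c(\tau)=2^s\,\mathbb E[Y\prod_{l\in S}\mathbf 1\{X_l>\tau_l\}]$, and for almost every $y\in\mathbb R^s$,

$$
\int_{[-1,1]^s}e^{iy\cdot\tau}c(\tau)\,d\tau=\frac{2^s\,\mathbb E[Ye^{iy\cdot X_S}]}{\prod_l(iy_l)} .
$$

Plancherel's identity gives $\int|\mathbb E[Ye^{iy\cdot X_S}]|^2\prod_ly_l^{-2}\,dy=\pi^s\rho_S^2$. Consequently, for $a>0$,

$$
\mathbb E\big[YY'e^{-a\|X_S-X_S'\|_1}\big]=\int\big|\mathbb E[Ye^{iy\cdot X_S}]\big|^2\prod_l\frac{a}{\pi(a^2+y_l^2)}\,dy\le a^s\rho_S^2 .
$$

By Bernstein's theorem on completely monotone functions, $f'(x)=\int_{[0,\infty)}e^{-ax}\,\Pi(da)$ for a finite positive measure $\Pi$. Thus

$$
f(x)=f(0)+\Pi(\{0\})\,x+\int_{(0,\infty)}\frac{1-e^{-ax}}{a}\,\Pi(da).
$$

Constant and linear terms contribute nothing to $F$, by (A1). Therefore

$$
F(b\mathbf 1_S)\le2\rho_S^2\int_{(0,\infty)}\frac{(ab)^s}{a}\,\Pi(da)=2b^s|f^{(s)}(0)|\,\rho_S^2 .\qquad∎
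$$

## Appendix D: Proofs of the Lower Bounds

### D.1 A Family of Pure Interactions

Let $d$ be the largest power of two not exceeding $p/(2r)$, and let $H$ be a $d\times d$ Hadamard matrix. Put

$$
D=d^r\ge\big(p/(4r)\big)^r,\qquad q=p-rd\ge p/2,\qquad\alpha=3\rho\le1 .
$$

Call the elements of $[d]^r$ *cells*. A member of the family is specified by a distribution $\pi$ on cells, a function $\sigma:[d]^r\to\{-1,0,1\}$ and an index $J\in[q]$.

Draw $z\sim\pi$ and independent uniform signs $E_1,\dots,E_r,V_1,\dots,V_q$. The $p$ features are $V_1,\dots,V_q$ and

$$
U_{a,k}=E_aH(z_a,k),\qquad a\in[r],\ k\in[d].
$$

Given these draws, let $Y$ have mean $\alpha\,\sigma(z)\,V_JE_1\cdots E_r$. This law has three properties.

1. *It satisfies (A1).* A set of at most $r$ features misses $V_J$ or an entire block $U_{a,\cdot}$. Averaging over the corresponding sign makes the conditional mean of $Y$ zero.
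2. *The variables $V_k$ with $k\ne J$ are noise.*
3. *If $\pi(\sigma\ne0)\ge1/3$, then $V_J$ has strength at least $\rho$.* To see this, write $\sigma=H^{\otimes r}w$, so that $\|w\|_2^2=D^{-1}\sum_z\sigma(z)^2\le1$. The polynomial
$$g=\sum_{k\in[d]^r}w_k\prod_aU_{a,k_a}=\sigma(z)E_1\cdots E_r$$
is admissible, and $\mathbb E[YV_Jg]=\alpha\,\pi(\sigma\ne0)$.

Put $R_k=YV_kE_1\cdots E_r$. Given $z$, the signs $Y,E_1,\dots,E_r,R_1,\dots,R_q$ are independent. All are uniform except $R_J$, which has mean $\alpha\sigma(z)$. The signed rows of $H$ are distinct, so $z$ and all these signs are functions of the observation, and they determine it.

### D.2 Proof of Theorem 3

A procedure may discard data, so we can take $n=\lfloor c\,n_*(\rho)\rfloor$. Put $h=2n/D$. As $p\to\infty$, we have $n\to\infty$, and $h\to0$ because $\gamma<r/4$. These limits, and the $o(1)$ terms below, are uniform in $\rho$.

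*The prior.* Choose $J$ uniformly. Independently, declare each cell *heavy* with probability $h$ and *light* otherwise.

- A heavy cell gets intensity $\Lambda_z=1$ and $\sigma(z)=0$.
- A light cell gets intensity $\Lambda_z=h$ and an independent uniform sign $\sigma(z)$.

Let $\pi$ be proportional to $\Lambda$. The number of heavy cells is binomial with mean $2n$. So the heavy cells and the light cells each have total intensity $2n(1+o_P(1))$. With probability $1-o(1)$, therefore, $\pi(\sigma\ne0)\ge1/3$.

*Poissonization.* Draw $N_z\sim\mathrm{Poisson}(\Lambda_z)$ observations in each cell, independently, and order them at random. Given the parameters and the total count, they are i.i.d. from the law of Section D.1. The total intensity is at least $hD=2n$, so there are at least $n$ observations with probability $1-o(1)$.

Suppose some procedure succeeds with probability above $1/2$ under every law in the family. Apply it to the first $n$ observations. If it succeeds and $\pi(\sigma\ne0)\ge1/3$, then by properties 2 and 3 it selects $V_J$ and no other $V_k$. We thus obtain an estimator with

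$$
\mathbb P(\hat J=J)\ge\tfrac12-o(1). \tag{11}
$$

*The information in the data.* The counts, the order and the signs $Y,E_a$ are independent of $J$. Given these, and given $J$, the values of $R_k$ for $k\ne J$ are uniform and independent of everything else. The values of $R_J$ are independent across cells. In a cell with count $N$, their law is

$$
Q_N=(1-\ell_N)\,\mathrm{Unif}+\ell_N\,M_N .
$$

Here $\ell_N$ is the posterior probability that the cell is light. The law $M_N$ is the equal mixture of $N$ i.i.d. signs of mean $\alpha$ and $N$ i.i.d. signs of mean $-\alpha$. We have

$$
\chi^2(M_N\,\|\,\mathrm{Unif})=\frac{(1+\alpha^2)^N+(1-\alpha^2)^N}2-1\le2^N\alpha^4\,\mathbf 1\{N\ge2\}.
$$

Bounding the denominator below by the contribution of a heavy cell, we also have

$$
\mathbb P(N_z=N)\,\ell_N^2=\frac{\mathbb P(N_z=N,\ z\text{ light})^2}{\mathbb P(N_z=N)}\le\frac{(h^N/N!)^2}{he^{-1}/N!}=\frac{e\,h^{2N-1}}{N!}.
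$$

Mutual information is at most the average Kullback–Leibler divergence from any reference law that does not depend on $J$. Use the reference under which all the $R_k$ are uniform, and note that $\mathrm{KL}(Q_N\|\mathrm{Unif})\le\ell_N^2\,\chi^2(M_N\|\mathrm{Unif})$. Then

$$
I(J;\text{data})\le D\,e\,\alpha^4\sum_{N\ge2}\frac{2^Nh^{2N-1}}{N!}\le e^3D\alpha^4h^3=\frac{648\,e^3\rho^4n^3}{D^2}\le648\,e^3(4r)^{2r}c^3\log p .
$$

Fano's inequality gives $\mathbb P(\hat J=J)\le(I(J;\text{data})+\log2)/\log q$. For small $c$ and large $p$ this is at most $1/4$, which contradicts (11). ∎

### D.3 Proof of Proposition 2

Use the family of Section D.1, with coordinates ordered so that $V_J$ is variable $j$. Write $R=R_J$, and let $\varphi$ be the function averaged in $T$.

Under $\sigma\equiv0$, let $\beta(z)$ be the conditional mean of $\varphi(O,O')RR'$ given that two independent observations $O,O'$ both fall in cell $z$. This quantity does not depend on $\pi$. Let $z^*$ maximize $|\beta(z)|$, and take $\pi=\frac12\mathrm{Unif}+\frac12\delta_{z^*}$.

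Let $\mathbb P_0$ have $\sigma\equiv0$. For the alternatives, set $\sigma(z^*)=0$ and give the other cells independent uniform signs. Since $D\ge4$, we have $\pi(\sigma\ne0)=(D-1)/(2D)\ge1/3$. So $\rho_j\ge\rho$ for every choice of signs.

The alternative has density $1+\alpha\sigma(z)R$ with respect to $\mathbb P_0$. Averaged over the signs, the shift in the mean of $T$ is therefore

$$
\alpha^2\sum_{z\ne z^*}\frac{\beta(z)}{4D^2}\le\frac{\alpha^2|\beta(z^*)|}{4D}.
$$

Choose signs for which the shift is at most this average, and call the resulting law $\mathbb P_1$.

Under $\mathbb P_0$, the function $\chi(O)=R\,\mathbf 1\{z=z^*\}/\sqrt{\pi(z^*)}$ has mean zero and variance one. The products $\chi(O_i)\chi(O_{i'})$ for $i<i'$ are centered and orthonormal. Each has inner product $\binom n2^{-1}\pi(z^*)\beta(z^*)$ with $T$. By Bessel's inequality,

$$
\operatorname{Var}_0T\ge\binom n2^{-1}\pi(z^*)^2\beta(z^*)^2\ge\frac{\beta(z^*)^2}{4n^2}.
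$$

Hence $\mathbb E_1T-\mathbb E_0T\le\dfrac{9n\rho^2}{2D}\sqrt{\operatorname{Var}_0T}$, and $D\ge(p/(4r))^r$ completes the proof. ∎
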